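# Limits of Graph Coarsening via Random Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fahrbach, Goranci, Peng, Sachdeva and Wang coarsen a graph by repeatedly contracting a vertex of degree at most $\Delta$ into a random neighbor, with weights that make each step match Gaussian elimination in expectation. We prove that no algorithm of this kind matches it in expectation at the end. For every fixed $\Delta\ge5$, there are unweighted graphs with two terminals on which the expected output is polynomially smaller than the Schur complement. This holds for every elimination order, every choice of probabilities, and every reweighting of the eliminated vertex's neighborhood, even if all of these are chosen with full knowledge of the graph. For the RandomContraction algorithm itself, we show that the worst-case ratio lies between $n^{\Delta-5}$ and $n^{\Delta+1}$. The obstruction is specific to contraction, since an equally sparse unbiased elimination rule preserves the Schur complement on two terminals exactly.

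## 1 Introduction

Many learning tasks on a network involve only a small set of vertices, called terminals. Fahrbach et al. (2020) showed that the Schur complement onto the terminals retains their block of the limiting NetMF matrix, from which random walk embeddings are computed. However, eliminating a vertex creates a clique on its neighbors, and the graph soon becomes dense.

Their remedy, RandomContraction, merges the vertex into a random neighbor and reweights the edges that move. The number of edges never grows, and their Theorem 3.2 shows that each iteration is unbiased. Their conclusion goes further and describes the final graph as having the correct expectation.

The second statement does not follow from the first, because the Schur complement is a concave function of the weights. Take $K_4$ without the edge between its two terminals. The Schur complement is an edge of weight $1$. The algorithm returns weight $11/10$ with probability $2/3$ and weight $3/4$ otherwise, for a mean of $59/60$. We ask how large this gap can become, and whether a better contraction algorithm can close it.

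### 1.1 Our Contributions

Our main result (Theorem 3.1) is that the gap is polynomial for every contraction algorithm with unbiased iterations and a fixed degree threshold $\Delta$. We construct unweighted graphs of treewidth at most 5 on which all such algorithms lose a factor $n^{\Omega(1/(\Delta^2\log\Delta))}$. The algorithm may be adaptive and computationally unbounded. On these graphs, picking a vertex of minimum degree, or of at most twice the average degree, automatically respects a constant threshold.

We then determine the worst-case exponent of RandomContraction up to an additive constant (Theorem 4.1). The threshold $\Delta$ turns out to be the exponent of the error. For the value $\Delta=30$ used in the experiments of Fahrbach et al., the worst-case loss on large weighted graphs is between $n^{25}$ and $n^{31}$.

The general lower bound carries over to the NetMF matrix, including its truncated logarithm (Theorem 5.1). Finally, Section 6 shows what remains possible for two terminals. A contraction algorithm can limit the loss to the number of edges, and an equally sparse algorithm that does not contract can avoid it entirely. However, rules that sample a tree from the incident weights alone lose a factor $\Omega(n^{1/4})$ in uniformly random order.

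### 1.2 Other Related Works

Kyng and Sachdeva (2016) introduced elimination with unbiased clique sampling, and proved spectral approximation after splitting each edge into polylogarithmically many copies. Gao et al. (2023) replace each clique by a random tree. They observe experimentally that this rule performs poorly on a family suggested by Sachdeva. Baumann et al. (2026) and Chaitanya et al. (2026) propose further tree samplers. We know of no earlier proof that the expected output of any of these rules is far from the Schur complement.

Our lower bound concerns the vertex-by-vertex process. Reweighted minors built in other ways approximate the Schur complement well (Li and Schild, 2018). Sampling whole random walks gives a sparse unbiased estimate that need not be a minor (Durfee et al., 2019).

We borrow three techniques. Recursive edge replacement is standard in metric embedding lower bounds (Newman and Rabinovich, 2003). The function in Lemma 3.2 is a many-variable version of the biconvex function of Burkholder (1981). Appendix A uses perfect elimination orders of chordal graphs (Rose, 1970).

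## 2 Preliminaries

Graphs are undirected, with nonnegative weights $w$ and two terminals $s,t$. Input graphs are connected. An edge is a pair of positive weight, and its *resistance* is $1/w$. Parallel edges are merged by adding weights. The *degree* of $x$ is its number of neighbors $|N(x)|$, and $D_x=\sum_v w(x,v)$ is its weighted degree.

The *energy* of a function $f$ on the vertices is $\sum_{\{u,v\}}w(u,v)(f_u-f_v)^2$. The *Schur complement* onto a vertex set is the Laplacian whose quadratic form gives the minimum energy of an extension from that set. On $\{s,t\}$ it is a single edge, whose weight $C(G)$ is the *effective conductance*. Minimizing over $f_x$ shows that

$$\sum_{\{v,v'\}\subseteq N(x)}\frac{w(x,v)w(x,v')}{D_x}(f_v-f_{v'})^2\le\sum_{v\in N(x)}w(x,v)(f_x-f_v)^2.\tag{1}$$

**Definition 2.1 (Contraction Scheme).** A *contraction scheme* with threshold $\Delta$ repeats the following step while some non-terminal has degree at most $\Delta$. It picks such a vertex $x$. If $x$ is isolated, it is deleted. Otherwise the current graph $G$ is replaced by a random graph $G'$ on the remaining vertices, with weights $w'$, such that:

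1. For some random neighbor $u$ of $x$, every edge of $G'$ is an edge of the graph obtained by contracting $x$ into $u$.
2. $w'(v,v')=w(v,v')$ unless $v,v'\in N(x)$.
3. Conditioned on the past, $\mathbb E\,w'(v,v')=w(v,v')+w(x,v)w(x,v')/D_x$ for distinct $v,v'\in N(x)$.

A *conservative* scheme is defined in the same way, with $\le$ in condition 3.

The *bias* of a scheme with output $H$ is $C(G)/\mathbb E\,C(H)$. By Eq. (1), no step increases the expected energy of a fixed function, so the bias is at least 1.

RandomContraction picks a non-terminal $x$ of minimum degree and chooses $u$ with probability $w(x,u)/D_x$. It replaces each other edge $(x,v)$ by an edge $(u,v)$ whose resistance is the sum of the resistances of $(x,u)$ and $(x,v)$. We postpone diagonal slack to Section 5.

## 3 Lower Bound for Contraction Algorithms

In this section, we construct a single family of graphs that is hard for all schemes with a given threshold.

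**Theorem 3.1.** *Let $\Delta\ge5$, $K=\Delta+1$ and $\gamma=1/(704K^2)$. For every $\ell\ge1$ there is a simple unweighted graph $G_\ell$ of treewidth at most 5, with $m_\ell=2(32\Delta K)^\ell$ edges and $C(G_\ell)=m_\ell/(4\cdot16^\ell)$, on which every conservative scheme with threshold $\Delta$ eliminates all non-terminals and satisfies*
$$\mathbb E\,C(H)\le(1-\gamma)^\ell\,C(G_\ell).$$
*In particular, its bias is $n^{\Omega(1/(\Delta^2\log\Delta))}$.*

The idea is that a vertex with two incoming and two outgoing currents cannot be contracted without disturbing one of them. Later steps cannot reliably cancel the disturbance, so some conductance is lost. We repeat this at $\ell$ scales. Since the scheme may interleave the scales, we use a potential that anticipates the losses still to come.

**Construction.** Let $G_0$ be a path with two edges. The graph $G_j$ consists of $4\Delta$ *cells* in parallel between two *poles* $s,t$. Each cell has four *inner* vertices $a,a',b,b'$ and the following $K+4$ *pieces*:

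- $K$ *stars*. A star has a center, joined to each inner vertex by a copy of $G_{j-1}$, called an *arm*.
- Four *links*, joining the pairs $sa$, $sa'$, $bt$ and $b't$. A link consists of $K$ parallel copies of $G_{j-1}$.

Let $h=(2,1,1,-1,-1,-2)$, indexed by $(s,a,a',b,b',t)$. If the copies of $G_{j-1}$ are replaced by unit edges, then $h$, extended by 0 at the centers, is harmonic away from the poles. Its energy is $8K$ per cell. Hence $C(G_j)=2\Delta K\,C(G_{j-1})$, while the number of edges grows by the factor $32\Delta K$.

For $j\ge1$, the copies of $G_j$ in $G_\ell$ are the *blocks* of level $j$. Blocks, cells and pieces are called *regions*. The *boundary* of a region consists of the two or four vertices at which it is attached, and its other vertices form its *interior*.

A region is *intact* if no boundary vertex has been eliminated. By condition 2, the interior of an intact region has no neighbors outside the region. Hence steps outside it do not change any edge touching its interior.

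Before defining the potential, we introduce the function that rules out cancellation. For vectors $g=(g_1,\dots,g_{K+4})$ in $\mathbb R^4$, write $\sigma=\sum_i g_i$ and $\|g\|^2=\sum_i|g_i|^2$. Set

$$U(g)=\begin{cases}\max\{|\sigma|,\ (1+|\sigma|^2-\|g\|^2)/2\}&\text{if }|\sigma|\le1,\\ |\sigma|&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** *We have $U(0)=1/2$ and $|\sigma|\le U(g)\le|\sigma|+1/2$. If $\|g\|\ge1$, then $U(g)=|\sigma|$. Moreover, $U$ is convex and 1-Lipschitz in each $g_i$ separately.*

*Proof.* The first three claims follow from $|\sigma|^2\le|\sigma|$ for $|\sigma|\le1$.

Now move one $g_i$ along a line at unit speed. The function $|\sigma|^2-\|g\|^2$ is affine on this line, so $U$ is convex on the interval where $|\sigma|\le1$. On that interval $U\ge|\sigma|$, with equality at both endpoints. At the right endpoint, the left derivative of $U$ is therefore at most that of $|\sigma|$. The symmetric statement holds at the left endpoint. Outside the interval $U$ equals the convex function $|\sigma|$, so $U$ is convex on the whole line. Its slopes tend to $\pm1$, so it is 1-Lipschitz. ∎

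**The potential.** Every block and cell starts *closed* and may later become *open*, permanently. A closed block $B$ has a *value* $V_B$, initially $c_j$ if its level is $j$. Put $c_0=1/2$. We make these definitions, and prove Lemma 3.3, by a joint induction on the level.

The *reduced graph* of an intact region $I$ is formed as follows. Take the current edges touching its interior. For each maximal closed block $B$ inside $I$, other than $I$ itself, replace the interior of $B$ by a *virtual edge* of weight $V_B$ between its poles. Let $R(I)$ be the Schur complement of the reduced graph onto the boundary of $I$. When the boundary has two vertices, we identify $R(I)$ with its edge weight.

Consider a closed cell of a closed block of level $j$, and let $c=c_{j-1}$. For its $i$-th piece $I_i$, let $\Lambda_i$ be the Laplacian of the total change that steps in the interior of $I_i$ have made to the weights between its boundary vertices. Define $6\times6$ matrices
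$$S_i=(R(I_i)+\Lambda_i)/c,\qquad Q=\sum_iS_i .$$
Thus $cQ$ is the Schur complement of the cell's reduced graph onto $s,a,a',b,b',t$.

Let $S_i^0$ be the initial value of $S_i$. Let $g_i$ be the restriction of $(S_i-S_i^0)h$ to the inner vertices. It records how the currents through the piece have changed. With $\eta=1/(22K)$, set
$$\Psi=h^\top Qh+\eta^2\operatorname{tr}Q-2\eta\,U(g).$$
The cell opens as soon as $\|g\|\ge1$. The block opens as soon as only $\Delta$ of its cells remain closed. Up to and including that step, its value is

$$V_B=\sum_{\text{closed cells}}\frac{c\,\Psi}{16}+\sum_{\text{open cells }I}R(I)+\frac{c\,\Delta\eta}{16}.\tag{2}$$

Initially $h^\top Qh=8K$ and $\operatorname{tr}Q=3K+8K$, so $\Psi=8K-\eta/2$. Eq. (2) then gives

$$c_j=2\Delta K(1-\gamma)\,c_{j-1}.\tag{3}$$

Below, primes denote quantities after a step, and expectations are conditioned on the past.

**Lemma 3.3.** *Every closed block $B$ has the following properties.*

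*(a) $V_B\ge0$, and each pole has more than $\Delta$ neighbors in the interior of $B$. In particular, $B$ stays intact.*

*(b) Only steps in the interior of $B$ change $V_B$. If such a step changes the weight between the poles by $\delta$, then $\mathbb E[V_B'+\delta]\le V_B$.*

*(c) If the step opens $B$, then $V_B'\ge R'(B)$.*

*Proof.* We first derive a consequence of the induction hypothesis. Let $I$ be an intact region such that the lemma holds for all other blocks inside it. Consider a step at an interior vertex $x$, and let $\delta_I$ be the Laplacian of the change it makes between boundary vertices. We claim that

$$\mathbb E[R'(I)+\delta_I]\preceq R(I).\tag{4}$$

Fix boundary values, and let $f$ be their minimum-energy extension to the reduced graph.

Suppose $x$ is interior to a block $B_1$ that was replaced by a virtual edge, with poles $p,q$. Keep $f$, extending it optimally into the reduced graph of $B_1$ if $B_1$ opens. By (c), the energy, including that of boundary pairs, rises by at most $(V_{B_1}'+\delta-V_{B_1})(f_p-f_q)^2$. By (b), this has nonpositive mean.

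Otherwise $x$ is a vertex of the reduced graph, and by (a) it is not an endpoint of a virtual edge. The step changes no virtual edge, and Eq. (1) shows that the expected energy of $f$ does not rise. This proves Eq. (4).

*Part (a).* We show by induction on time that a closed cell of $B$ has no edge between inner vertices, and that each inner vertex has a neighbor in the interior of each star. Since $K>\Delta$, the inner vertices then cannot be eliminated.

Fix a star. Let $y$ be its center, and whenever $y$ is contracted into a vertex $u$, reset $y$ to $u$. By condition 1, every edge of the star that avoids $y$ joins two vertices of the same arm. The same is true of virtual edges. So the star creates no edge between inner vertices until $y$ becomes an inner vertex.

Suppose a step makes $y=a$; the other three cases are symmetric. Then $a$ separates $a'$ from $b$ and $b'$ within the star, so the $(a',b)$ and $(a',b')$ entries of $S_i$ vanish. As $h_a=h_{a'}$, we get $(S_ih)_{a'}=0$. But $S_i^0h$ equals $(1,1,-1,-1)$ on the inner vertices. Hence $|g_i|\ge1$, and the cell opens.

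While the cell is closed, we therefore have $\Lambda_i=0$ for every star. Also, $|g_i|<1$ implies that all four inner coordinates of $S_ih$ are nonzero. Each inner vertex thus has an edge in the reduced graph of the star. It has a real neighbor in the star's interior, by the induction hypothesis if that edge is virtual.

For a link, $S_i$ is the Laplacian of one edge, and $|g_i|<1$ says that its weight is within 1 of $K$. So each pole has a neighbor in the interior of each closed cell, and there are more than $\Delta$ such cells.

Finally, a closed cell has $h^\top Qh\ge4(K-1)$ and $2\eta U(g)\le2\eta(\sqrt{K+4}+1/2)<1$. Thus $\Psi>0$, and $V_B\ge0$.

*Parts (b) and (c).* We first compare $\Psi$ with the conductance of its cell $I$. Initially $Qh$ vanishes on the inner vertices, so at later times its restriction to them is $\sigma$. Test $Q$ on $h-\eta\sigma/|\sigma|$, or on $h$ if $\sigma=0$. The poles differ by 4, so
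$$16R(I)/c\le h^\top Qh-2\eta|\sigma|+\eta^2\operatorname{tr}Q.$$
Lemma 3.2 now gives

$$\Psi\ge16R(I)/c-\eta\quad\text{always},\qquad \Psi\ge16R(I)/c\quad\text{if }\|g\|\ge1.\tag{5}$$

Steps outside $B$ affect no term of Eq. (2), and a step inside $B$ affects only one cell. If that cell is open, (b) follows from Eq. (4).

If the cell is closed, the step is interior to one piece $I_i$. Only $S_i$ changes, and $\delta=0$ because no piece contains both poles. By Eq. (4), $\mathbb E S_i'=S_i-A$ for some $A\succeq0$. Lemma 3.2 and Jensen's inequality give $\mathbb E\,U(g')\ge U(g)-|Ah|$. Therefore
$$\mathbb E\Psi'-\Psi\le-h^\top Ah-\eta^2\operatorname{tr}A+2\eta|Ah|\le0,$$
where the last inequality uses $|Ah|^2\le(\operatorname{tr}A)(h^\top Ah)$. If the cell opens, replacing $c\Psi'/16$ by $R'(I)$ can only lower the value, by Eq. (5). This proves (b).

When $B$ opens, exactly $\Delta$ of its cells are closed. Eqs. (2) and (5) give $V_B'\ge\sum_IR'(I)=R'(B)$, where the sum is over all cells. This proves (c). ∎

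*Proof of Theorem 3.1.* Use the bag $\{s,t,a,a',b,b'\}$ for each cell, and a bag containing the center and the inner vertices for each star. Recursively, these give a tree decomposition of width 5 for $G_\ell$ with the edge $st$ added.

The current graph plus $st$ is a minor of this graph, so it has a chordal completion with cliques of size at most 6. That completion is complete or has two nonadjacent simplicial vertices. Hence, as long as a non-terminal remains, some non-terminal has degree at most 5. The scheme therefore eliminates all of them.

Let $B$ be the top block. Define $\Phi=w(s,t)+V_B$ while $B$ is closed, and $\Phi=w(s,t)+R(B)$ afterwards. By Lemma 3.3 and Eq. (4), $\Phi$ is a supermartingale. By Eq. (3), it starts at $c_\ell=(1-\gamma)^\ell C(G_\ell)$. At the end $B$ is open, by Lemma 3.3(a), and $\Phi=C(H)$. ∎

## 4 Bias of RandomContraction

We now turn to the algorithm of Fahrbach et al., whose worst case is much larger than the bound of Theorem 3.1.

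**Theorem 4.1.** *Fix $\Delta\ge6$. RandomContraction with threshold $\Delta$ has bias at most $n^{\Delta+1}$ on every $n$-vertex graph. For all sufficiently large $n$, there is a weighted graph with at most $n$ vertices on which its bias is at least $n^{\Delta-5}$, however ties are broken.*

The upper bound rests on a modified shortest-path distance. Let $p=1/\Delta$, and let $\operatorname{dist}_p(G)$ be the minimum of $\sum_e r_e^p$ over $s$–$t$ paths, where $r_e$ is the resistance of $e$.

**Lemma 4.2.** *A step of RandomContraction at a vertex of degree at most $\Delta$ does not increase $\operatorname{dist}_p$ in expectation.*

*Proof.* Fix an optimal path. Merging parallel edges only lowers resistances, so we may assume that $x$ lies on the path. Scale so that its two path edges have resistances $1$ and $r\ge1$, and let $z=1/r$.

With probability $(1+z)/D_x$, the vertex is contracted along the path, and the two edges merge. By concavity, this saves $1+r^p-(1+r)^p\ge1-p$.

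Each other neighbor $u$, at resistance $r_u$, is chosen with probability $1/(r_uD_x)$. Both path edges then gain resistance $r_u$, which costs at most $pr_u(1+z^{1-p})$. There are at most $\Delta-2$ such neighbors, and $z^{1-p}\le p+z$. So $D_x$ times the expected change is at most
$$(1-2p)(1+p+z)-(1-p)(1+z)=-2p^2-pz<0.\qquad∎$$

*Proof of Theorem 4.1.* Let $\rho$ be the shortest-path distance from $s$ to $t$, with resistances as lengths. The function $\min\{1,\operatorname{dist}(s,\cdot)/\rho\}$ has energy at most $1/\rho$ on each of the $m$ edges. Hence

$$1/\rho\le C(G)\le m/\rho.\tag{6}$$

Hölder's inequality gives $\operatorname{dist}_p(G)^\Delta\le n^{\Delta-1}\rho$. Also $C(H)\ge\operatorname{dist}_p(H)^{-\Delta}$. By Jensen's inequality and Lemma 4.2,
$$\mathbb E\,C(H)\ge\operatorname{dist}_p(G)^{-\Delta}\ge\frac{C(G)}{m\,n^{\Delta-1}}.$$
This proves the upper bound.

For the lower bound, let $d=\Delta-3$ and let $\tau$ be a large integer. Put
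$$r_j=(1+1/d)^j,\qquad q=e^{-\tau/d^2-2},\qquad L=(\tau+1)\lceil2\tau/q\rceil.$$
Start with a path $s=v_0,v_1,\dots,v_{L+2}=t$ of unit edges. At each of $v_1,\dots,v_L$, attach a *tail* with *hubs* $x_0=v_i,x_1,\dots,x_\tau$. Between $x_j$ and $x_{j+1}$ place $d$ *connectors*. Each is joined to $x_j$ with resistance $r_j/d$, and to $x_{j+1}$ with a large weight $W$. The tails carry no current, so the conductance is $1/(L+2)$.

For now, prescribe the elimination order. Process the tails from left to right. Within a tail, eliminate $x_0$, the connectors after it, $x_1$, and so on. Eliminate $v_{L+1}$ last. The output weight is at most 1, so by bounded convergence we may compute its expectation in the limit $W\to\infty$. In this limit, every connector is contracted into the next hub, and its other edges keep their weights.

Let $R\ge1$ be the resistance of $(s,v_i)$ when tail $i$ begins. Suppose all hubs before $x_j$ were contracted into connectors. Since $r_{k+1}=r_k+r_k/d$, the hub $x_j$ then has resistance $R-1+r_j$ to $s$ and resistance $r_j$ to $v_{i+1}$.

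Let $x_j$ be the first hub contracted into $s$ or $v_{i+1}$; one exists because $x_\tau$ has no connectors after it. This contraction creates an edge $(s,v_{i+1})$ of resistance $R-1+2r_j\ge R$. The rest of the tail then hangs from a single vertex and has no further effect.

Suppose $R\le r_\tau$, and let $J$ be the least index with $r_J\ge R$. If the first $J$ hubs are contracted into connectors, the resistance at least doubles. The edges from $x_j$ to its connectors have total weight $d^2/r_j$, so this event has probability at least
$$\prod_{j<J}\Big(1+\frac{1+r_j/R}{d^2}\Big)^{-1}\ge\exp\Big(-\frac{\tau}{d^2}-\frac{r_J-1}{dR}\Big)\ge q.$$
Here we used $\sum_{j<J}r_j=d(r_J-1)$ and $r_J\le2R$.

Split the tails into $\tau+1$ consecutive groups of equal size. Each group doubles $R$, or ends with $R>r_\tau$, except with probability $e^{-2\tau}$. Since $r_\tau\le2^\tau$, the final resistance exceeds $r_\tau$ except with probability $(\tau+1)e^{-2\tau}\le1/r_\tau$. The limiting expected output weight is thus at most $2/r_\tau$.

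It remains to force this order. After any initial segment, its neighbors and the next vertex comprise at most two path vertices and $d$ further vertices. Since $d+2=\Delta-1$, Lemma A.1 applies. For large $W$, it gives a graph with conductance at least $1/(L+2)$ on which RandomContraction has expected output at most $3/r_\tau$.

This graph has $n_\tau=\Theta_\Delta(\tau^3e^{\tau/d^2})$ vertices, and $\ln r_\tau\ge(d-\tfrac12)\tau/d^2$. Its bias is at least
$$\frac{r_\tau}{3(L+2)}\ge n_\tau^{\,d-3/2-o(1)}=n_\tau^{\,\Delta-9/2-o(1)}.$$
The ratios $n_{\tau+1}/n_\tau$ are bounded, so the claim holds for all large $n$. ∎

## 5 Consequences for Graph Embeddings

Fahrbach et al. apply their algorithms to $\mathbf M=\mathbf D-\theta\mathbf A$, where $\mathbf D$ and $\mathbf A$ are the degree and adjacency matrices. This is the Laplacian with weights $\theta w$ plus the diagonal *slack* $(1-\theta)\mathbf D$. The $(s,t)$ entry of their limiting NetMF matrix is $\log^+((\mathbf M^{-1})_{st})$, where $\log^+(y)=\max\{\ln(my),0\}$ and $m$ is the number of edges. After coarsening, it is computed from the output matrix $\mathbf M_H$.

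Slack increases the denominator in condition 3. A contraction algorithm that is unbiased for $\mathbf M$ in each iteration therefore acts on the edges as a conservative scheme. The slack update of Fahrbach et al. never lowers the slack of a terminal.

**Theorem 5.1.** *Let $\Delta\ge5$ and $0<1-\theta\le1/1600$. There is an unweighted graph on which every conservative scheme with threshold $\Delta$ that never lowers the slack of a terminal satisfies*
$$\log^+\big((\mathbf M^{-1})_{st}\big)-\mathbb E\log^+\big((\mathbf M_H^{-1})_{st}\big)\ \ge\ \Omega\Big(\frac1{\Delta^2}\log\frac1{1-\theta}\Big)-8.$$

*Proof.* Let $\ell\ge1$ be the largest integer with $16^\ell(1-\theta)\le1/100$. Attach $m_\ell$ leaves to each terminal of $G_\ell$, so that $m=3m_\ell$. Eliminating these leaves changes no other edge.

Let $\lambda=(1-\theta)m_\ell$. Each terminal has slack at least $\lambda$, the total slack is $6\lambda$, and $25\lambda\le C(G_\ell)\le400\lambda$.

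If a two-vertex graph has edge weight $c$ and slacks $\alpha,\beta$, the off-diagonal entry of its inverse matrix is $c/(\alpha\beta+c(\alpha+\beta))$. For the exact Schur complement of $\mathbf M$, the quadratic forms at $(1,1)$ and $(1,0)$ give
$$\alpha+\beta\le6\lambda,\qquad c+\alpha\ge\theta\,C(G_\ell)\ge24\lambda.$$
Hence $y=(\mathbf M^{-1})_{st}\ge1/(7\lambda)$, and so $my\ge16^\ell$.

On the other hand, $y_H=(\mathbf M_H^{-1})_{st}\le C(H)/\lambda^2$. Theorem 3.1 gives $\mathbb E\,y_H\le2800(1-\gamma)^\ell y$. By Jensen's inequality,
$$\mathbb E\log^+(y_H)\le\ln(1+m\,\mathbb E y_H)\le\ln(my)+\ln\big(2801(1-\gamma)^\ell\big)\le\log^+(y)+8-\gamma\ell.\qquad∎$$

For fixed $\theta$, slack keeps the spectral error bounded. Indeed, $\mathbf M_H$ dominates the terminal block of $(1-\theta)\mathbf D$, while the Schur complement is dominated by that of $(1+\theta)\mathbf D$. Unbounded spectral bias thus requires $\theta\to1$, which is the regime of long walks.

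## 6 Other Elimination Rules

We next show that the optimal bias of a contraction scheme is polynomial, and that condition 1 cannot be weakened to sparsity.

**Theorem 6.1.** *For two terminals and any elimination order, the following hold.*

*(a) Some contraction scheme has bias at most $m$.*

*(b) Some rule satisfying conditions 2 and 3 adds at most $|N(x)|$ edges per step and always has $C(H)=C(G)$.*

*Proof.* For (a), fix a shortest $s$–$t$ path before each step, with resistances as lengths. If $x$ is not on it, use the RandomContraction rule. Otherwise let $a,b$ be its path neighbors, and choose $u$ with probability $w(x,u)/D_x$.

- If $u\in\{a,b\}$, add only the edge $ab$, with the series resistance.
- Otherwise move $(x,a)$ and $(x,b)$ to $u$ with unchanged weights, and treat the remaining edges as RandomContraction does.

Every pair receives its clique weight in expectation, and the $s$–$t$ distance never increases. Eq. (6) gives the bound.

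For (b), let $f$ be the minimum-energy function with $f_s=1$ and $f_t=0$. Consider nonnegative weightings of the pairs in $N(x)$ with distinct $f$-values. Require that they produce, under $f$, the same net current at each neighbor as the exact clique. They correspond to flows with fixed demands in an acyclic digraph, so they form a polytope whose vertices are supported on forests.

Write the clique's weighting of these pairs as a convex combination of such vertices, and sample one. If there are $k>0$ pairs with equal $f$-values, also add a uniformly random one with $k$ times its clique weight. This step is unbiased. The function $f$ stays harmonic with the same total current, so the conductance is unchanged. ∎

The rule in (b) uses the whole graph. Call a rule a *local forest rule* if it adds an unbiased random forest on $N(x)$ whose law depends only on the weights at $x$ and is equivariant under relabeling the neighbors. Examples include the RandomContraction rule and the single-tree samplers in Section 1.2, with ties broken at random.

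**Theorem 6.2.** *On the unweighted $n$-vertex star with two leaves as terminals, every local forest rule has bias $\Omega(n^{1/4})$ when the non-terminals are eliminated in uniformly random order.*

*Proof.* Condition on the order, and let $k$ leaves remain when the center is eliminated. From then on, the graph is a forest whose law is invariant under permuting the remaining vertices. Let $\mu_r=\mathbb E D_s$ when $r$ vertices remain, so $\mu_k\le1$. If $y$ is eliminated next, unbiasedness gives
$$\mu_{r-1}=\mu_r-\mathbb E[w(s,y)^2/D_y],$$
with the convention $0/0=0$.

Root the forest. Let $o_v$ be the weight of the edge from $v$ to its parent, with $o_v=0$ at roots. By Cauchy–Schwarz,
$$\sum_v\sum_u\frac{w(u,v)^2}{D_v}\ge\sum_v\frac{o_v^2}{D_v}\ge\frac{(\sum_vo_v)^2}{\sum_vD_v}=\frac14\sum_vD_v.$$
By symmetry, $\mu_{r-1}\le\big(1-\frac1{4(r-1)}\big)\mu_r$, and hence $\mu_2\le(2/k)^{1/4}$. Since $k$ is uniform on $\{2,\dots,n-1\}$, the expected output is $O(n^{-1/4})$. The true conductance is $1/2$. ∎

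## 7 Conclusion

Contractions that are individually unbiased accumulate a polynomial bias under every fixed degree threshold, however they are chosen. For RandomContraction the worst-case exponent is $\Delta\pm O(1)$. These are asymptotic worst-case results, and they do not contradict the empirical performance reported by Fahrbach et al.

The exponent in Theorem 3.1 is small, and we do not know whether a polynomial bound holds with no degree threshold. The graphs in Theorem 4.1 use widely varying weights, so the exponent of RandomContraction on unweighted graphs also remains open.

## References

Baumann, Y., Kyng, R., and Zöcklein, G. (2026). VAC: A volume-sampling-based elimination rule for approximate Cholesky factorization. arXiv:2609.20241.

Burkholder, D. L. (1981). A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Annals of Probability*, 9(6).

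Chaitanya, M., Musco, C., and Gionis, A. (2026). CAST: Canonical approximate Schur tree for approximate Cholesky on graphs. arXiv:2609.09255.

Durfee, D., Gao, Y., Goranci, G., and Peng, R. (2019). Fully dynamic spectral vertex sparsifiers and applications. In *STOC*.

Fahrbach, M., Goranci, G., Peng, R., Sachdeva, S., and Wang, C. (2020). Faster graph embeddings via coarsening. In *ICML*. arXiv:2007.02817.

Gao, Y., Kyng, R., and Spielman, D. A. (2023). Robust and practical solution of Laplacian equations by approximate elimination. arXiv:2303.00709.

Kyng, R. and Sachdeva, S. (2016). Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. In *FOCS*.

Li, H. and Schild, A. (2018). Spectral subspace sparsification. In *FOCS*.

Newman, I. and Rabinovich, Y. (2003). A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete & Computational Geometry*, 29(1).

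Rose, D. J. (1970). Triangulated graphs and the elimination process. *Journal of Mathematical Analysis and Applications*, 32(3).

## A Forcing the Minimum Degree Order

**Lemma A.1.** *Let $u_1,\dots,u_N$ be an ordering of the non-terminals of $G$. Let $B_i$ consist of the vertices outside $\{u_1,\dots,u_i\}$ that have a neighbor in this set, together with $u_{i+1}$ if $i<N$. Suppose $|B_i|\le\Delta-1$ for all $i$. Let $\mu$ be the expected output weight when the RandomContraction rule is applied in this order.*

*For every $\xi>0$, one can add $\Delta-1$ vertices and increase weights so that RandomContraction with threshold $\Delta$ eliminates all non-terminals and has expected output at most $\mu+\xi$, however ties are broken.*

*Proof.* Let $Z$ consist of $s$, $t$ and $\Delta-1$ new vertices. We choose sets $B_i'\supseteq B_i$ of size exactly $\Delta-1$, going backwards. Take $B_N'\subseteq Z$, and then $B_{i-1}'\subseteq B_i'\cup\{u_i\}$. This is possible because $B_{i-1}\subseteq B_i\cup\{u_i\}$.

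Add weight $\varepsilon>0$ to every pair within $Z$, and to every pair joining $u_i$ to $B_i'$. By backward induction each $B_i'$ is a clique, so eliminating $u_1,u_2,\dots$ creates no new adjacency.

After $i-1$ steps, $u_i$ has degree $\Delta-1$. Each later $u_j$ is adjacent to $B_j'$ and to $u_{j-1}$, so it has degree at least $\Delta$. So does every vertex of $Z$. The algorithm must therefore follow the given order. It then eliminates the new vertices, which have degree at most $\Delta$.

For a fixed eliminated vertex $x$, the law of the next graph is weakly continuous in the nonnegative weights. This includes the case $D_x=0$, since the added edges have total weight at most $D_x$. The total weight of the graph never increases. Hence, as $\varepsilon\to0$, the expectation of $D_t$ after $N$ steps tends to $\mu$. By Eq. (1), the remaining steps do not increase $\mathbb E D_t$, and at the end $D_t$ is the output weight. ∎
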